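# ON THE REGULARITY NEEDED FOR OCCUPATION LAWS OF ANNEALING PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chow and Hsieh proved that the occupation frequencies of simulated annealing converge a.s. to the zero-temperature equilibrium. One of their hypotheses is $\lambda'=o(\lambda^{1+E})$, where $\lambda=e^{-1/T}$ and $E$ is the largest energy barrier. We ask, in continuous time, how far $E$ can be lowered. For generic cost functions and $T(t)\sim c/\log t$, with $c$ above that barrier, the best exponent is a new depth constant $d_R$. When $d_R$ is finite, $o$ cannot be replaced by $O$ at this exponent. For arbitrary cost functions and the wider range of temperatures admitted by Chow and Hsieh, it is NP-hard to distinguish landscapes on which the hypothesis can be deleted from those on which $E$ cannot be lowered by even one percent.

**1. Introduction.** Let $U$ be a nonconstant cost function on a finite set $S$, with $\min U=0$, and let $G=\{U=0\}$. Simulated annealing searches for $G$ by running the continuous-time Markov process $X(t)$ with jump rates

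$$q_{xy}(t)=p(x,y)\,\lambda(t)^{(U(y)-U(x))^+},\qquad \lambda(t)=e^{-1/T(t)}. \tag{1.1}$$

Here $p\ge0$ and $p(x,x)=0$. We call $(U,p)$ the landscape and $\lambda$ the schedule. Schedules are continuous and tend to $0$, but need not be monotone.

A path is a sequence of states with $p>0$ on consecutive pairs. Its height is the largest value of $U$ on it. Let $H(x,y)$ be the least height of a path from $x$ to $y$, and let $H(x,B)=\min_{y\in B}H(x,y)$. We always assume irreducibility and Hajek's weak reversibility [9], that is, $H(x,y)=H(y,x)<\infty$. Put

$$\ell(x)=H(x,G),\quad d(x)=\ell(x)-U(x),\quad d_H=\max_x d(x),\quad d_V=d_H\vee\max_{i,j\in G}H(i,j).$$

Let $\beta$ be the limit, as $\lambda\to0$, of the stationary law at constant $\lambda$. Let $\gamma_i(t)$ be the time spent at $i$ during $[0,t]$. We keep the labels of [6] for the following conditions.

(A.2; $E$) $\lambda$ is $C^1$ and $\lambda'(t)=o(\lambda(t)^{1+E})$.

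(A.3; $E$) For some $0<v_1\le v_2<1$ and all large $t$, $\ t^{-v_2}\le\lambda(t)^E\le t^{-v_1}$.

Building on Chiang and Chow [4, 5], Chow and Hsieh [6, Theorem 2(ii)] showed that (A.2; $d_V$) and (A.3; $d_V$) imply

$$\lim_{t\to\infty}\gamma_i(t)/t=\beta_i\quad\text{a.s. for all } i\in G. \tag{1.2}$$

Other laws of large numbers for annealing are due to Gantert [8], Miclo [11], and Hannig, Chong and Kulkarni [10]. Among recent results on related chains, Bouguet and Cloez [2] take a decreasing parameter, and Benaïm, Bravo and Faure [1] impose the discrete analogue of $\lambda'=O(\lambda/t)$. Some restriction is to be expected, since periodic driving, in particular of the temperature, can pump probability through a landscape [12, 13]. To our knowledge, the amount of regularity that a given landscape requires has not been determined.

Call $s\notin G$ a *pass* if $U(s)=H(i,j)$ for some $i,j\in G$. An *ascent* to $s$ is a path $x_0,\dots,x_n=s$ with $x_0\in G$ and, if $n\ge2$,

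$$0<\ell(x_1)\le\dots\le\ell(x_{n-1})<U(s).$$

The states $x_1,\dots,x_{n-1}$ are *ledges* of $s$, and $\Lambda_s$ denotes the set of all ledges of $s$. Define

$$d_R=\max\{d(x): x\text{ is a ledge of some pass}\},$$

with $d_R=-\infty$ if there is no ledge. Thus $d_R$ measures only the wells in which the process can rest while climbing efficiently from one global minimum towards another.

The landscape is *generic* if $U$ is injective on $S\setminus G$ and no positive number is the difference of two distinct pairs of values of $U$. For given $G$, this excludes finitely many hyperplanes.

**Theorem 1.** *Let the landscape be generic and let $c>d_V$.*

(i) *Assume $T(t)\log t\to c$. If there is a ledge, assume also* (A.2; $d_R$). *Then* (1.2) *holds.*

(ii) *If there is a ledge, there is a smooth schedule with*

$$1/T(t)=c^{-1}\log t+O(1),\qquad \lambda'=O(\lambda^{1+d_R}),$$

*for which $(\gamma_i(t)/t)_{i\in G}$ converges a.s. to a deterministic probability vector different from $\beta$. If $d_R>0$, one may take $\lambda(t)=t^{-1/c}u(t^{1-d_R/c})$ for large $t$, with any smooth, positive, nonconstant periodic function $u$.*

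For example, take seven states in a row with costs $0,3,1,30,0,12,7$. This landscape is generic, with $d_R=2$, $d_H=5$ and $d_V=30$.

Condition (A.3; $d_V$) also allows $T(t)\log t$ to oscillate. In that generality the answer is quite different.

**Theorem 2.** *Fix a rational $\eta\in(0,1)$. From a Boolean formula $\Phi$ in conjunctive normal form one can construct in polynomial time a landscape with symmetric $p$, integer costs of polynomial size, a unique global minimum, and the following properties.*

(i) *If $\Phi$ is unsatisfiable,* (1.2) *holds for every schedule satisfying* (A.3; $d_V$).

(ii) *If $\Phi$ is satisfiable, then for every $c>d_V$ there is a smooth schedule satisfying* (A.2; $(1-\eta)d_V$) *and*

$$c\le T(t)\log t\le(1+\eta)c\quad\text{for large } t,$$

*under which the fraction of time spent at one non-optimal state tends to $1$ a.s.*

Sections 2 and 3 contain the proofs. We first comment on the statements.

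**Remark 1.** Let $E^*$ be the infimum of those $E\ge0$ for which (A.2; $E$) and (A.3; $d_V$) imply (1.2). By [6], $E^*\le d_V$. By Theorem 2, it is NP-hard to distinguish $E^*=0$ from $E^*\ge(1-\eta)d_V$. The states are listed explicitly, so finding $G$, $d_H$, $d_V$ and $d_R$ is easy.

**Remark 2.** If $|G|=1$ and $T(t)\log t\to c>d_V$, Lemmas 2.1 and 2.3 below give (1.2) without genericity or regularity. Hence the interval $[c,(1+\eta)c]$ in Theorem 2(ii) cannot be replaced by convergence to $c$.

**Remark 3.** In Theorem 1(ii) the law of $X(t)$ has the same wrong limit. Five states in a row with costs $0,3,1,7,0$ have $d_R=d_H$. So $o$ cannot be weakened to $O$ in the hypothesis (A.2; $d_H$) of the Chiang–Chow theorem on convergence in law [6, Theorem 1(ii)]. We do not treat discrete time, nor determine the exponent in Theorem 1 for nongeneric landscapes.

**2. Proof of Theorem 1.** Write $P_{t,x}$ for the law of the process started from $x$ at time $t$, $Q_t$ for its generator, and $\tau_B$ for the first time, from the start onwards, at which it is in $B$. We begin with the second moment argument of [6], in a form that needs no rate.

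**Lemma 2.1.** *Let $0<\delta<1$. If $P_{t,x}(X(t+t^\delta)=i)\to b_i$ for every $x$, then $\gamma_i(t)/t\to b_i$ a.s.*

*Proof.* Define $t^-$ by $t^-+(t^-)^\delta=t$, and put $Y(t)=1_{\{X(t)=i\}}-P(X(t)=i\mid X(t^-))$. Then $EY(t')Y(t)=0$ for $t'\le t^-$, so $E(\int_0^tY)^2\le2t^{1+\delta}$. By Borel–Cantelli, $t^{-1}\int_0^tY\to0$ a.s. along $t_n=n^{2/(1-\delta)}$. Since $|Y|\le1$ and $t_{n+1}/t_n\to1$, this holds along all $t$. ∎

To verify the hypothesis, fix $\delta\in(d_V/c,1)$ and a large starting time $t_0$. Put $\epsilon=t_0^{-1/c}$ and $W=t_0^\delta$, and shift $t_0$ to the origin. We may redefine the schedule after time $W$ without changing the law of $X(W)$. We therefore consider families of schedules on $[0,\infty)$ with

$$\lambda(t)=\epsilon^{1+o(1)}. \tag{2.1}$$

Asymptotic statements refer to $\epsilon\to0$ and are uniform in time and in the initial state. *Eventually* means for all $t\ge t_\epsilon$, with some $t_\epsilon=o(W)$. The letters $C$ and $\zeta$ denote large and small positive constants.

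First consider the *frozen* chain, with constant $\lambda$. Let $\pi$ be its stationary law, and let $g^A(x,y)$ be the mean time spent at $y$ before leaving $A\ne S$. We use the matrix-forest formulas [7, Chapter 6; 3]. They express $\pi$, $g^A$ and the exit law from $A$ as ratios of polynomials in the rates, with nonnegative coefficients and degree at most $|S|$. Each such quantity, unless identically zero, is thus asymptotic to a constant times a power of $\lambda$. Its logarithmic derivative with respect to $\log\lambda$ is bounded.

We recall why $\pi(x)\asymp\lambda^{U(x)}$. Suppose the set on which $\pi(x)\lambda^{-U(x)}$ has the largest order were proper. By weak reversibility, the lowest edge leaving it is no higher than the lowest edge entering it. Its outflow would then exceed its inflow, which is impossible.

For $x\notin B$, the escape rate satisfies

$$e(x,B):=\sum_yq_{xy}P_y(\tau_B<\tau_x)\asymp\lambda^{H(x,B)-U(x)}. \tag{2.2}$$

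Indeed, $\pi(x)e(x,B)$ is the stationary frequency of passages from $x$ to $B$. Each passage uses an edge of height at least $H(x,B)$, which gives the upper bound. For the lower bound put $f(y)=P_y(\tau_x<\tau_B)$, write

$$\pi(x)e(x,B)=\tfrac12\sum_{y,z}\pi(y)q_{yz}(f(y)-f(z))^2,$$

and keep only the edges of an optimal path.

The strong Markov property gives, for $z\in A$,

$$g^A(y,z)\le g^A(z,z)=\frac1{e(z,A^c)},\qquad \sum_yq_{xy}\,g^A(y,z)\le\frac{e(x,z)}{e(z,A^c)}\quad(x\notin A), \tag{2.3}$$

and

$$P_x(\tau_B<\tau_G)\le\frac{e(x,B)}{e(x,G)}\le C\lambda^{H(x,B)-\ell(x)}\qquad(x\notin B\cup G). \tag{2.4}$$

**Lemma 2.2.** (a) *Under* (2.1), *mean occupation times before leaving $A$, and exit probabilities from $A$, are within a factor $\epsilon^{-o(1)}$ of those of the chain frozen at $\epsilon$. The factor is bounded if $\lambda(t)\asymp\epsilon$.*

(b) *Suppose also that $A\subset S\setminus G$, that $d\le E$ on $A$, and that $\lambda$ is piecewise $C^1$ with $\lambda'=o(\lambda^{1+E})$. Then each exit probability from $A$ under $P_{t,x}$ is $1+o(1)$ times that of the chain frozen at $\lambda(t)$.*

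*Proof.* Part (a) is in the spirit of Tsitsiklis [15]. We prove it by the averaging of rates familiar from Markov decision theory. Fix $(t,x)$ and let $g(y)$ be the mean time at $y$ before exit. Let $g(y)\bar q_{yz}$ be the mean number of jumps $y\to z$ up to exit. If $g(y)=0$, take for $\bar q_{yz}$ the frozen rate. Counting arrivals and departures gives

$$g(y)\sum_z\bar q_{yz}=1_{\{y=x\}}+\sum_{z\in A}g(z)\bar q_{zy}\qquad(y\in A).$$

So $g$ and the exit law are those of the homogeneous chain with rates $\bar q$. These rates are weighted time averages of the rates (1.1). The forest formulas now give (a).

For (b), let $f_\lambda(x)$ be the frozen probability of exiting at a given state. Put $m_\lambda(x)=\sum_{y\in A}g^A(x,y)f_\lambda(y)$, which vanishes off $A$. Since $g^A(x,y)f_\lambda(y)\le g^A(y,y)f_\lambda(x)$,

$$m_\lambda\le C\lambda^{-E}f_\lambda. \tag{2.5}$$

Fix $\theta>0$ and let $F_\pm=f_{\lambda(t)}\pm\theta\lambda(t)^Em_{\lambda(t)}$. On $A$,

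$$Q_tF_\pm=\mp\theta\lambda^Ef_\lambda,\qquad |\partial_tF_\pm|\le C|\lambda'/\lambda|f_\lambda=o(\lambda^E)f_\lambda.$$

Up to exit, $F_+(t,X(t))$ is therefore a bounded supermartingale and $F_-(t,X(t))$ a bounded submartingale. The exit probability lies between $F_-$ and $F_+$, and $\theta$ is arbitrary. ∎

An *excursion* from $i\in G$ starts with a jump from $i$ and ends on reaching $G$. The *rate* at time $t$ of excursions with a given property is $\sum_xq_{ix}(t)P_{t,x}(\text{property})$. By (2.2), (2.3) and Lemma 2.2(a), for $y\notin G$,

$$\sum_xq_{ix}(t)\,E_{t,x}\int_t^{\tau_G}1_{\{X(v)=y\}}\,dv\le\epsilon^{U(y)-o(1)}. \tag{2.6}$$

Hence excursions containing the jump $y\to z$ have rate at most $\epsilon^{(U(y)\vee U(z))-o(1)}$.

**Lemma 2.3.** *Under* (2.1), *eventually $P(X(t)\notin G)=o(1)$.*

*Proof.* All mean hitting times of $G$ are at most some $M=\epsilon^{-d_H-o(1)}$. So the probability of avoiding $G$ for a time $v$ is at most $2^{-\lfloor v/2M\rfloor}$. Decomposing at the last departure from $G$,

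$$P(X(t)\notin G)\le2^{-\lfloor t/2M\rfloor}+\int_0^t\max_{i\in G}\sum_xq_{ix}(t-v)P_{t-v,x}(\tau_G>t)\,dv.$$

By (2.6) and Markov's inequality, the integrand is $O(\epsilon^\zeta)\min(1,1/v)$. Use this bound up to $v=\epsilon^{-d_H-1}$ and the exponential bound afterwards. ∎

For distinct $i,j\in G$, let $r_{ij}(t)$ be the rate of excursions from $i$ ending at $j$. Then $r_{ij}\le\epsilon^{H(i,j)-o(1)}$. Put $\mu_i(t)=P(X(t)=i)$, and let $\nu_i(t)$ be the probability that the first state of $G$ visited at or after $t$ is $i$. The function $P_{t,x}(X(\tau_G)=j)$ is annihilated by $\partial_t+Q_t$ off $G$. Therefore

$$\nu_j'=\sum_{i\ne j}(\mu_ir_{ij}-\mu_jr_{ji}),\qquad \sum_j|\nu_j-\mu_j|=P(X(t)\notin G). \tag{2.7}$$

A *class* of level $h\ge0$ is an equivalence class of $G$ for the relation $H(i,j)\le h$. Its *parts* are its equivalence classes for the relation "$i=j$ or $H(i,j)<h$". By genericity, the classes of positive level with at least two parts correspond to the passes: $s$ gives the class $K=\{i\in G:H(i,s)=h\}$, with $h=U(s)$. For $i\in K$, let $\rho_{is}(t)$ be the rate of excursions from $i$ that reach $s$ with all intermediate states in $\Lambda_s$.

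**Lemma 2.4.** *Let $s,h,K$ be as above, and let $K_1,\dots,K_n$ be the parts of $K$.*

(a) *There are constants $\alpha_k>0$, depending only on the landscape, such that under* (2.1)

$$\sum_{j\in K_k}r_{ij}=\alpha_k\rho_{is}+O(\epsilon^{h+\zeta})\qquad(i\in K\setminus K_k).$$

(b) *For the frozen chain, $e(x,\Lambda_s^c)\asymp\lambda^{d(x)}$ on $\Lambda_s$. If $y$ comes after the ledge $x$ on an ascent to $s$, the chain goes from $x$ to $y$ through $\Lambda_s$ with probability at least $C^{-1}\lambda^{\ell(y)-\ell(x)}$.*

(c) *For the frozen chain, $\rho_{is}=(\kappa_{is}+o(1))\lambda^h$ for constants $\kappa_{is}$. Every part contains an $i$ with $\kappa_{is}>0$.*

*Proof.* (a) Excursions exceeding height $h$ have rate $O(\epsilon^{h+\zeta})$. Any other excursion from $i$ to $K_k$ visits $s$. Its segment up to the first such visit is either an ascent or contains a jump $y\to z$ with $0<\ell(z)<\ell(y)$. In the latter case $U(y)=\ell(y)$, because $\ell(y)\le U(y)\vee\ell(z)$. By (2.4), (2.6) and Lemma 2.2(a), these segments have rate at most

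$$\epsilon^{\ell(y)+h-\ell(z)-o(1)}=O(\epsilon^{h+\zeta}).$$

It remains to see where the process goes from $s$. Let $C_k=\{x:H(x,K_k)<h\}$. The number $p(s,C_k)=\sum_{x\in C_k}p(s,x)$ is positive, as a simple optimal path from $s$ to $K_k$ shows. Except with probability $O(\epsilon^\zeta)$, the process started at $s$ reaches $G$ without exceeding $h$. Until it exceeds $h$, it can enter $C_k$ only from $s$, and does so at the constant rate $p(s,C_k)$. From $C_k$ it enters $G$ in $K_k$ with probability $1-O(\epsilon^\zeta)$, again by (2.4). So (a) holds with $\alpha_k=p(s,C_k)/\sum_lp(s,C_l)$.

(b) If $H(x,y)<\ell(x)$, there is a round trip from $x$ through $y$ on which $\ell$ is constant. Inserting it in an ascent shows that $y\in\Lambda_s$. Hence $H(x,\Lambda_s^c)=\ell(x)$, and (2.2) applies.

If $y$ immediately follows $x$ on an ascent, then $q_{xy}\ge C^{-1}\lambda^{\ell(y)-U(x)}$. This jump occurs no later than the exit from $\Lambda_s$ with probability at least

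$$\frac{q_{xy}}{q_{xy}+e(x,\Lambda_s^c)}\ge C^{-1}\lambda^{\ell(y)-\ell(x)}.$$

Multiply these bounds along the ascent.

(c) The constants exist because $\rho_{is}\le e(i,s)=O(\lambda^h)$. By (b), it suffices to find an ascent from each $K_k$.

Every state $x$ is the end of a path from $G$ along which $\ell$ is nondecreasing. For $x\notin G$, take a path of height $\ell(x)$ from $G$ to $x$, and apply induction on $\ell$ to its last state with a smaller value of $\ell$. Now choose $x\in C_k$ with $p(x,s)>0$. The path just obtained has height below $h$, so it starts in $K_k$. Cut it at its last visit to $G$ and append $s$. ∎

As in [4, 5], we merge the classes one level at a time.

**Lemma 2.5.** *Assume* (2.1). *For every pass $s$, with $h=U(s)$, and every $i$ in its class, suppose that there is a constant $\tilde\kappa_{is}$ with*

$$\rho_{is}=O(\lambda^h),\qquad \int_I\rho_{is}=\tilde\kappa_{is}\int_I\lambda^h+o(1), \tag{2.8}$$

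*uniformly over intervals $I$ with $\int_I\lambda^h\le1$. Suppose every part contains an $i$ with $\tilde\kappa_{is}>0$. Then eventually $\mu_i=b_i^G+o(1)$, where the positive probability vectors $b^K$ are defined as follows. At level $0$, $b^K$ is stationary for the rates $p$ restricted to $K$. At a pass,*

$$b^K=\sum_km_kb^{K_k},\qquad m_k\propto\frac{\alpha_k}{\bar\kappa_k},\qquad \bar\kappa_k=\sum_{i\in K_k}b_i^{K_k}\tilde\kappa_{is}. \tag{2.9}$$

*Proof.* We show by induction on the level that eventually $\nu_i=b_i^K\nu(K)+o(1)$ for $i\in K$. This is trivial for singletons. Let $K$ have level $h$ and parts $K_1,\dots,K_n$, $n\ge2$, and put $y_k=\nu(K_k)$. By Lemma 2.3 and the induction hypothesis, eventually $\mu_i=b_i^{K_k}y_k+o(1)$ on $K_k$.

In the clock $\sigma=\int\lambda^h\,dt$, (2.7) and Lemma 2.4(a) give

$$dy/d\sigma=yR(\sigma)+o(1).$$

Here $R$ is bounded, and $\int(R-\bar R)\,d\sigma=o(1)$ over intervals of bounded length for a constant irreducible generator $\bar R$. At a pass, $\bar R_{lk}=\bar\kappa_l\alpha_k$ for $l\ne k$. At level $0$, $\bar R$ has the rates $p$, because $r_{ij}=p(i,j)+o(1)$.

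Since $y$ is uniformly Lipschitz in $\sigma$, integration by parts and Gronwall's inequality yield $y(\sigma+v)=y(\sigma)e^{v\bar R}+o(1)$ for every fixed $v$. Let $v\to\infty$ slowly. The real time required is at most $v\epsilon^{-h-o(1)}=o(W)$. Thus eventually $y$ is, up to $o(1)$, $\nu(K)$ times the stationary law of $\bar R$. At a pass this law is $(m_k)$. ∎

**Part (i).** Hold the schedule constant after time $W$. By Lemma 2.2(b) with $A=\Lambda_s$ and Lemma 2.4(c),

$$\rho_{is}(t)=(\kappa_{is}+o(1))\lambda(t)^h.$$

If $\Lambda_s$ is empty, this needs no regularity, since $\rho_{is}=p(i,s)\lambda^h$. So Lemma 2.5 applies with $\tilde\kappa=\kappa$. It applies with the same constants to $\lambda\equiv\epsilon$, which identifies $b^G$ as $\beta$. Lemma 2.1 gives (1.2).

**Part (ii).** Write $D=d_R$. In the original time variable take

$$\lambda(t)=t^{-1/c}u(\phi(t)),\qquad \phi'(t)=\omega t^{-D/c},$$

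where $\omega>0$ and $u$ is smooth, positive and $1$-periodic. This schedule has the required size and derivative. After the window, hold the two powers of $t$ constant. Then

$$\lambda=(1+o(1))\,\epsilon u(\phi),\qquad \phi'=(1+o(1))\,\omega\epsilon^D,\qquad \lambda'=O(\lambda^{1+D}).$$

Let $\langle\cdot\rangle$ denote the mean over a period. A pass with no ledge of depth $d(x)=D$ has $\tilde\kappa=\kappa$, as in part (i). For the other passes we shall prove

$$\rho_{is}(t)=\epsilon^h\big(\varrho_{is}(\phi(t))+o(1)\big), \tag{2.10}$$

where $\varrho_{is}$ is continuous, periodic, and positive when $\kappa_{is}>0$. A period lasts $O(\epsilon^{-D})=o(\epsilon^{-h})$. So (2.8) holds with $\tilde\kappa_{is}=\langle\varrho_{is}\rangle/\langle u^h\rangle$, and the frequencies converge a.s. to $b^G$.

At the lowest pass having a ledge of depth $D$, the vectors $b^{K_k}$ are the same as in part (i). Later mergers preserve the ratios $m_1/m_2$. It is therefore enough to prove (2.10) and to show that, at this lowest pass, some ratio $\bar\kappa_1/\bar\kappa_2$ changes.

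*The case $D>0$.* By genericity, exactly one ledge $z$ has depth $D$. Fix a pass $s$ with $z\in\Lambda_s$. Put $L=\ell(z)$, $A=\Lambda_s\setminus\{z\}$ and $\tau=\tau_{A^c}$. Choose $E\in[0,D)$ with $d\le E$ on $A$. For distinct $x,x'\notin A$ let

$$v_{xx'}(t)=\sum_yq_{xy}(t)P_{t,y}(X(\tau)=x'),\qquad v_z=\sum_{x'\ne z}v_{zx'}.$$

Lemma 2.2(b), (2.2) and Lemma 2.4(b) give constants such that

$$\begin{aligned}v_{is}&=(k_i^0+o(1))\lambda^h,& v_{iz}&=(k_i+o(1))\lambda^L,\\ v_z&=(k+o(1))\lambda^D,& v_{zs}&=(k'+o(1))\lambda^{h-L+D}.\end{aligned}$$

By Lemma 2.4(b), $k$, $k'$ and at least one $k_i$ are positive. If $k_i>0$, then $H(i,z)=L<h$. So all such $i$ belong to one part, say $K_1$.

Let $a$ be the periodic solution of

$$\omega a'=ku^D(a-u^{h-L}). \tag{2.11}$$

It is a weighted average of the values of $u^{h-L}$, hence positive. Let $f(t)$ be the probability under $P_{t,z}$ of leaving $\Lambda_s$ at $s$, and put $\hat f(t)=(k'/k)\epsilon^{h-L}a(\phi(t))$. We claim that

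$$f=\hat f+o(\epsilon^{h-L}). \tag{2.12}$$

Define $F(t,z)=\hat f(t)$, $F(t,s)=1$, and $F=0$ elsewhere off $A$. On $A$ put $F(t,x)=E_{t,x}F(\tau,X(\tau))$. Then $(\partial_t+Q_t)F$ vanishes on $A$, and at $z$ it equals

$$\hat f'+v_{zs}-v_z\hat f+\sum_yq_{zy}E_{t,y}\big[\hat f(\tau)-\hat f(t);\,X(\tau)=z\big].$$

The first three terms add up to $o(\epsilon^{h-L+D})$ by (2.11). For the last, we have $\hat f'=O(\epsilon^{h-L+D})$ and

$$\sum_yq_{zy}E_{t,y}(\tau-t)\le C\sum_{x\in A}\epsilon^{H(z,x)-U(z)+U(x)-H(x,A^c)}=O(\epsilon^{D-E}).$$

The inequality comes from (2.2), (2.3) and Lemma 2.2(a). To bound the exponent when $H(z,x)\ge L$, use $H(x,A^c)-U(x)\le E$. When $H(z,x)<L$, use $H(x,A^c)\le H(x,z)$ and $U(x)\ge\ell(x)-E=L-E$.

Thus $(\partial_t+Q_t)F(t,z)=o(\epsilon^{h-L+D})$. The mean time at $z$ before leaving $\Lambda_s$ is $O(\epsilon^{-D})$, so Dynkin's formula proves (2.12).

Next,

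$$\rho_{is}=v_{is}+\sum_yq_{iy}E_{t,y}[f(\tau);\,X(\tau)=z].$$

By (2.5) and Lemma 2.2(a), $E_{t,y}[\tau-t;\,X(\tau)=z]\le C\epsilon^{-E}P_{t,y}(X(\tau)=z)$. Replacing $f(\tau)$ by $\hat f(t)$ therefore costs $o(\epsilon^h)$. This proves (2.10) with

$$\varrho_{is}=k_i^0u^h+(k_ik'/k)\,u^La.$$

The choice $u\equiv1$ gives $\kappa_{is}=k_i^0+k_ik'/k$.

Finally put $w=a^{1/(h-L)}$. By (2.11), $u^D(a-u^{h-L})w^{L-D}$ is the derivative of a periodic function and has mean zero. Consequently

$$\langle u^La\rangle-\langle u^h\rangle=\big\langle u^D(w^{h-L}-u^{h-L})(u^{L-D}-w^{L-D})\big\rangle.$$

Both $h-L$ and $L-D=U(z)$ are positive. So the right side is negative unless $w\equiv u$, and in that case (2.11) makes $u$ constant. For every nonconstant $u$ and every $\omega$, then, $\bar\kappa_1$ strictly decreases at the lowest pass concerned, while $\bar\kappa_2$ is unchanged.

*The case $D=0$.* Now $\ell=U$ on all ledges, so $U$ increases strictly along ascents. For $x\in\Lambda_s\cup\{s\}$ put

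$$a_x(t)=\epsilon^{U(x)-h}P_{t,x}(X(\tau_{\Lambda_s^c})=s).$$

These functions are bounded by (2.4) and Lemma 2.2(a), and $a_s=1$. For a ledge $x$, let $k_x=\sum_{y:\,U(y)<U(x)}p(x,y)>0$. The backward equation reads

$$a_x'=k_xa_x-\sum_yp(x,y)u(\phi)^{U(y)-U(x)}a_y+o(1),$$

where $y$ runs over the states of $\Lambda_s\cup\{s\}$ above $x$. By downward induction, $a_x(t)=A_x(\phi(t))+o(1)$, where $A_s=1$ and

$$A_x(\phi)=\int_0^\infty e^{-k_xv}\sum_yp(x,y)\big(u^{U(y)-U(x)}A_y\big)(\phi+\omega v)\,dv.$$

This proves (2.10) with $\varrho_{is}=\sum_xp(i,x)u^{U(x)}A_x$.

Put $M_\theta=\langle u^\theta\rangle$, where $\theta$ ranges over the positive differences of values of $U$. As $\omega\to\infty$, the same induction shows that each $A_x$ converges uniformly to a constant, and that

$$\langle\varrho_{is}\rangle\to\Pi_i(M):=\sum_{\text{ascents }i=x_0,\dots,x_n=s}\frac{\prod_{r=1}^np(x_{r-1},x_r)M_{U(x_r)-U(x_{r-1})}}{\prod_{r=1}^{n-1}k_{x_r}}.$$

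Also $\kappa_{is}=\Pi_i(1,\dots,1)$.

At the lowest pass with a ledge, put $\Pi^{(k)}=\sum_{i\in K_k}b_i^{K_k}\Pi_i$. Number the parts so that some ascent from $K_1$ contains a ledge. By genericity, the monomial of an ascent determines its ledges. Ascents from different parts share no ledge. Hence the nonzero polynomials $\Pi^{(1)}$ and $\Pi^{(2)}$ are not proportional.

The vectors $M$ arising from smooth $u$ are dense in the convex hull of the curve $v\mapsto(v^\theta)_\theta$, $v>0$. This hull has interior points, since $1$ and the functions $v^\theta$ are linearly independent. So we can choose $u$ such that $\Pi^{(1)}(M)/\Pi^{(2)}(M)$ differs from its value at $(1,\dots,1)$. For a sufficiently large fixed $\omega$, the ratio $\bar\kappa_1/\bar\kappa_2$ then changes. ∎

**3. Proof of Theorem 2.** We encode assignments by words and use one acyclic graph for each clause, as in the classical hardness proof for the equivalence of star-free expressions; cf. [14]. The letters will be the heights of successive uphill steps. What makes the encoding useful here is that a schedule can favor one *ordering* of these heights over all others.

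Let $\Phi$ have $n\ge1$ variables and at least one clause. We may assume that no clause contains a variable with both signs. Put

$$m=2n,\quad L=\lceil8m/\eta\rceil,\quad H_0=Lm(m+1)/2,\quad J=2m^2+2,\quad D=\lceil(2J+H_0)/\eta\rceil.$$

Encode an assignment by the word $w=(w_1,\dots,w_m)$ in which $(w_{2j-1},w_{2j})$ is $(2j-1,2j)$ if variable $j$ is false, and $(2j,2j-1)$ if it is true.

A *tower* is a chain of $n$ diamonds leading from a base to a top. The $j$th diamond has two branches of two edges each, labelled from below by the two pairs just given. Along an edge labelled $a$, the cost rises by $La$. The *main tower* is a full copy whose base $\mathbf0$ has cost $0$.

For each clause, take another copy and delete the branches that make one of its literals true. The upward paths of this *clause tower* spell exactly the assignments violating the clause. All clause towers share one base $\mathbf1$, of cost $1$. Join each of their tops to the main top by an edge, called a *bridge*.

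Call the vertices constructed so far *nodes*. Subdivide every edge $\{x,y\}$ by a *saddle* of cost $D+(U(x)\vee U(y))$. For neighboring states let $p=1$ within the main tower and $p=1/20$ elsewhere. The construction takes polynomial time, $G=\{\mathbf0\}$, and $d_H=d_V=d(\mathbf1)=D+H_0$.

We again work on a window $[t_0,t_0+t_0^\delta]$, with $\delta<1$ chosen below, and modify the schedule afterwards. Constants may depend on $\Phi$ and $\eta$. Put $\sigma(t,t')=\int_t^{t'}\lambda^D$, and let $\tau$ be the hitting time of $\{\mathbf0,\mathbf1\}$.

Define a function $V$ as follows. It is $0$ at the bases and $4^k$ at a node $k\ge1$ edges above its base. It is $3\cdot4^{k-1}$ at the saddles leading up to such a node, and $\frac98\,4^m$ at the bridge saddles.

From a node other than a base, each saddle leading down its tower contributes $-p\lambda^DV/4$ to $Q_tV$. At a clause top the bridge contributes $p\lambda^DV/8$. All other moves from nodes have rate $O(\lambda^{D+1})$. At a tower saddle, $Q_tV\le-pV/3$, and at a bridge saddle, $Q_tV=-2pV/9$. For small $\lambda$, therefore, $Q_tV\le-\zeta\lambda^DV$ off the bases, and on the main tower one may replace $\zeta$ by $1/5$. It follows that

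$$P_{t,x}(\tau>t')\le Ce^{-\zeta\sigma(t,t')}, \tag{3.1}$$

$$P_{t,x}(X\text{ stays in the main tower and avoids }\mathbf0\text{ up to }t')\le Ce^{-\sigma(t,t')/5}. \tag{3.2}$$

Since $Q_tV=O(\lambda^{D+1})$ at the bases, we also have

$$\xi(t):=P(X(t)\notin\{\mathbf0,\mathbf1\})\le EV(X(t))\le C\bar\lambda+Ce^{-\zeta\sigma(t_0,t)}, \tag{3.3}$$

where $\bar\lambda=\sup_{t\ge t_0}\lambda(t)$.

Define the excursion rates $r_{01},r_{10}$ as in Section 2, with $\{\mathbf0,\mathbf1\}$ in place of $G$. Let $\nu(t)$ be the probability that the first base visited at or after $t$ is $\mathbf1$. The identity (2.7) gives

$$\nu'\le r_{01}-(\nu-\xi)r_{10},\qquad (1-\nu)'\le r_{10}-(1-\nu-\xi)r_{01}. \tag{3.4}$$

**Part (i).** Take $\delta\in(v_2,1)$ and hold $\lambda$ constant after the window. For an assignment $w$ put

$$I_w(t)=\int\prod_{r=1}^m\lambda(t_r)^{D+Lw_r}e^{-2(t_r'-t_r)}\prod_{r=1}^{m-1}e^{-\sigma(t_r',t_{r+1})/5}.$$

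Here $t_1=t$, and the integral is over the remaining times $t_1<t_1'<t_2<\dots<t_m<t_m'$.

An excursion that leaves $\mathbf0$ at time $t$ and reaches the main top crosses, in order, the edges of some upward path. In each diamond, take the branch through which its upper end is first reached. The $r$th crossing enters a saddle at a time $t_r$ and leaves it upwards at $t_r'$, with $t_1=t$.

Bound the probability of the excursion by the expected number of such sequences of crossings. A saddle of the main tower has total exit rate $2$, and (3.2) controls the intervals between crossings. So these excursions have rate at most $C\sum_wI_w(t)$. By (3.1), the chance of then entering a bridge before $\tau$ is at most $C\int\lambda^{D+1}e^{-\zeta\sigma}\le C\bar\lambda$. Hence

$$r_{01}(t)\le C\bar\lambda\sum_wI_w(t).$$

Since $\Phi$ is unsatisfiable, every $w$ is also spelled by a path in some clause tower. Consider the excursions from $\mathbf1$ that follow this path with no other jump. Its saddles have exit rate $1/10\le2$, and its interior nodes have exit rate at most $\lambda^D/5$. These excursions thus have rate at least $C^{-1}I_w(t)$.

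From the top they cross the bridge and descend to $\mathbf0$ with probability at least $C^{-1}$. Indeed, each required jump has at all times at least a fixed fraction of the total exit rate. We conclude that

$$r_{01}(t)\le C\bar\lambda\,r_{10}(t)\qquad\text{for all }t\ge t_0. \tag{3.5}$$

Let $\underline\lambda=\inf_{t\ge t_0}\lambda(t)$. From an interior node, the next two jumps cross a given upward edge labelled $a$ with probability at least $C^{-1}\underline\lambda^{La}$. Therefore

$$r_{10}\ge C^{-1}\underline\lambda^{D+H_0}\ge C^{-1}t_0^{-v_2}.$$

By (3.3), $\xi=o(1)$ on the second half of the window. There (3.4) and (3.5) give $\nu'\le(o(1)-\nu)r_{10}$, while $\int r_{10}\to\infty$. Thus $P_{t_0,x}(X(t_0+t_0^\delta)=\mathbf0)\to1$ for every $x$, and Lemma 2.1 applies.

**Part (ii).** Let $w$ satisfy $\Phi$. From some large time on, we build the schedule from blocks, whose lengths we measure in the clock $\sigma$. A block starting at real time $t$ has parameters $\epsilon=t^{-1/c}$ and $R=\log^2\epsilon$. It consists of the *phases* $w_1,\dots,w_m$, in that order, followed by a *rest*.

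In phase $a$ we set $\lambda=\epsilon^{1-4a/L}$ for a length $\epsilon^{2a^2}$. In the rest we set $\lambda=\epsilon$ for a length $R$. Before each phase and before the rest, insert a *ramp* of length $\epsilon^J$ on which $\lambda^{2J}$ moves smoothly and monotonically to its next value.

Throughout the block, $\epsilon\le\lambda\le\epsilon^{1-4m/L}\le\epsilon^{1-\eta/2}$. In particular $\lambda^{2J}\le\epsilon^J$, so we can keep $|d\lambda^{2J}/d\sigma|\le C$. This gives $\lambda'=O(\lambda^{1+D-2J})$. Since $D-2J>(1-\eta)d_V$, condition (A.2; $(1-\eta)d_V$) holds. A block lasts $O(R\epsilon^{-D})=o(t)$ in real time, so the bounds on $T(t)\log t$ hold too.

Take $\delta\in(d_V/c,1)$. After the window, continue the blocks without changing their parameter. All parameters are then $(1+o(1))\epsilon$, where now $\epsilon=t_0^{-1/c}$. Put

$$\psi(b)=Lb-2b^2,\qquad \Psi=\sum_{b=1}^m\psi(b)\le H_0-1.$$

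The phases were chosen so that

$$\int_{\text{phase }a}\lambda^{Lb}\,d\sigma\sim\epsilon^{\psi(b)+2(a-b)^2}. \tag{3.6}$$

The same integral is $O(\epsilon^{\psi(b)+2})$ over a ramp and $O(R\epsilon^{\psi(b)+2})$ over a rest.

Consider the excursions from $\mathbf0$ that follow $w$, entering the $r$th saddle in the first half of phase $w_r$ and leaving it upwards within one unit of real time. Each phase lasts at least $C^{-1}\epsilon^{2m^2-D/2}\to\infty$ in real time. The phases and ramps have total $\sigma$-length $o(1)$, so the probability of an unwanted jump from a node is $o(1)$. From the main top, the process crosses a bridge and descends to $\mathbf1$ with probability at least $C^{-1}\epsilon$. By (3.6),

$$\int_{\text{block}}r_{01}\,dt\ge\alpha:=C^{-1}\epsilon^{\Psi+1}. \tag{3.7}$$

Now consider excursions from $\mathbf1$ to $\mathbf0$ that start in a given block. By (3.1), those of $\sigma$-length at least $R$ contribute $O(Re^{-\zeta R})$ to $\int r_{10}$, which is smaller than any power of $\epsilon$. Each of the others lies within two consecutive blocks and meets the phases of at most one of them.

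Such an excursion makes $m$ upward entries into saddles which spell, in order, an assignment $w'$ violating a clause. Thus $w'\ne w$. If every entry occurred in the phase bearing its own letter, the order of the phases would force $w'=w$. So at least one entry occurs elsewhere.

The expected number of such sequences of entries is at most the integral of the product of their $m$ rates. Each letter $b$ contributes $O(\epsilon^{\psi(b)})$, and the misplaced letter contributes an extra factor $O(R\epsilon^2)$. Hence

$$\int_{\text{block}}r_{10}\,dt=O(R\epsilon^{\Psi+2})=o(\alpha). \tag{3.8}$$

Let $\bar\xi$ be the supremum of $\xi$ over the second half of the window. By (3.3), $\bar\xi=o(1)$. Put $y=(1-\nu-\bar\xi)^+$. By (3.4), (3.7) and (3.8), each full block in that half replaces $y$ by at most $e^{-\alpha}y+o(\alpha)$. A partial block increases $y$ by at most $o(\alpha)$. The number of full blocks, multiplied by $\alpha$, is at least

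$$C^{-1}t_0^\delta\,\epsilon^{D+\Psi+1}/R\ \ge\ C^{-1}t_0^{\delta-d_V/c}/R\ \to\ \infty.$$

So $y=o(1)$ at the end of the window, and $P_{t_0,x}(X(t_0+t_0^\delta)=\mathbf1)\to1$ for every $x$. Lemma 2.1 gives $\gamma_{\mathbf1}(t)/t\to1$ a.s. ∎
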